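# A polynomial-time variant of policy iteration via time aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known polynomial bounds for policy iteration on general Markov decision processes grow linearly with the horizon, and its usual forms can take exponentially many steps. We give a variant whose dependence on the horizon is logarithmic. It works with randomized policies, changes one state at a time in any order, and computes potentials for a cost reduced by an effective-resistance bonus. For average costs in $[0,1]$ it finds an $\varepsilon$-optimal policy in $O(b^2\log(b\theta/\varepsilon))$ updates. Here $b$ is the number of states at which decisions are made, and $\theta$ is the largest mean passage time of the initial policy, which must be irreducible. The number of actions does not enter. If every policy is irreducible, the bound also holds for the number of sweeps over any partition of the state space, with $b$ the number of states through which blocks are entered. With action elimination, every discounted problem with $n$ states, $m$ state–action pairs and discount factor $\gamma$ is solved exactly in $O(mn^2\log(n/(1-\gamma)))$ updates, and in polynomial time for rational data. A second version runs on a single sample path when a bound on the passage times of all policies is known.

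*Keywords:* Policy iteration; Time aggregation; Markov decision processes; Effective resistance; Polynomial-time algorithms

## 1. Introduction

Policy iteration (Howard, 1960) is a standard method for Markov decision processes (MDPs), and much work on large problems tries to break it into smaller pieces. In the time aggregation approach of Cao, Ren, Bhatnagar, Fu, and Marcus (2002), the process is watched on a subset of the states and actions are improved only there. Cycling through the blocks of a partition reaches an optimal policy in finitely many steps. Those authors left open whether this is efficient when all states are controllable, and how long a sample path the on-line version needs.

The first question is part of an older difficulty. The bounds of Ye (2011), Hansen, Miltersen, and Zwick (2013) and Scherrer (2016) are at least linear in the horizon $1/(1-\gamma)$. Their average cost analogues are at least linear in a mean return time (Akian & Gaubert, 2013). Both quantities can be exponential in the size of the input. Bounds free of the horizon are polynomial for deterministic problems (Post & Ye, 2015), but only subexponential in general (Kalai, 1992).

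Exponential lower bounds are known for fixed-priority switching (Melekopoglou & Condon, 1994), for Howard's rule (Fearnley, 2010) and for cyclic switching (Avis & Friedmann, 2017). Superpolynomial ones are known for random switching (Friedmann, Hansen, & Zwick, 2011). Polynomial time has instead been obtained through the general methods of linear programming (Littman, Dean, & Kaelbling, 1995).

In this paper, we show that two changes make policy iteration polynomial. First, a new action is mixed into the current policy instead of replacing the old one. Second, the potentials are computed for a modified cost. We regard the steady-state transition rates as conductances, and reward each transition in proportion to the effective resistance across it. The improvement test is the ordinary Bellman inequality, and any action that violates it may be used.

Call an MDP *ergodic* if every stationary policy is irreducible. For costs in $[0,1]$, the results are as follows.

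1. From any irreducible policy with mean passage times at most $\theta$, an $\varepsilon$-optimal policy is reached in $O(b^2\log(b\theta/\varepsilon))$ one-state updates, where $b$ is the number of decision states (Theorem 1).
2. For an ergodic MDP and any partition, the same bound holds for the number of sweeps. With two-level policies, $b$ counts only the states through which blocks are entered (Theorem 2).
3. Given a bound $\theta^*$ on the mean passage times of all policies, an optimal policy is found in $O(mn^2\log\theta^*)$ updates. This covers every discounted MDP, with $\theta^*=n/(1-\gamma)$ (Theorem 3).
4. A version that uses only visit counts and average costs runs on a single sample path. Its length is linear in a known $\theta^*$, up to logarithms (Theorem 4).

As far as we know, these are the first bounds for a policy iteration scheme on general MDPs that are polynomial in the size of the model and the logarithm of the horizon. They do not apply to Howard's algorithm or to the unmodified algorithm of Cao et al. Our iterates are randomized, and their cost need not decrease at every step. The method is not strongly polynomial, and it does not improve the running times of interior point or cutting plane methods (Ye, 2005; Lee & Sidford, 2014; Vaidya, 1996).

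Several ingredients come from earlier work. Mixing in a new action is the conservative step of Kakade and Langford (2002). A barrier on the action probabilities was used by Agarwal, Kakade, Lee, and Mahajan (2021). Both analyses depend polynomially on the horizon. Our use of a log-determinant resembles Khachiyan's (1996) analysis of optimal design. The comparison of a chain with its symmetrization is known (Gaudillière & Landim, 2014; Cohen et al., 2016). Two-level policies are due to Forestier and Varaiya (1978), and coordination of blocks through boundary values appears in Dean and Lin (1995). Section 7 is closely related to the simplices method of Yamnitsky and Levin (1982).

The new point is that a single quantity, the bonus of the new action, both bounds the disturbance caused by a one-state change and measures the progress that it makes (Propositions 4 and 5).

Section 2 gives two examples, and Section 3 describes the aggregated model. Section 4 contains the main algorithm and its analysis. Sections 5, 6 and 7 treat partitions, exact solution and sample paths, respectively. Section 8 concludes.

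## 2. Illustrative examples

The first example shows why the average cost $\eta$ is a poor measure of progress. Place $n\ge3$ states on a ring, each with two actions. The slow action costs 1, moves forward with probability $p$, and otherwise stays. The fast action costs 0 and moves backward. The all-slow policy has $\eta=1$ and the all-fast policy has $\eta=0$.

Suppose that even one state keeps the slow action. Then the net circulation cannot be backward, so fast steps are no more frequent than forward moves. This gives $1-\eta\le p\eta$. Thus, starting from the all-slow policy, no change on a proper subset of the states gains more than $p$, although the policy is as bad as possible.

Its steady-state probabilities are uniform and give no warning. What is small is the traffic between states. The effective resistance between neighbors is $(n-1)/p$, so the fast action earns a large bonus. Theorem 1 solves this example in $O(n^2\log(n/(p\varepsilon)))$ updates.

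For the second example, consider an ergodic plant with a production mode and a repair mode. Each mode is a large controlled system, but it can be entered through only a fixed number of states. By Theorem 2, the two modes can be optimized in turn, and the number of rounds is logarithmic in the passage times and in $1/\varepsilon$.

## 3. Time aggregation and flows

An *aggregated model* has states $\mathcal B=\{1,\dots,b\}$, $b\ge2$, and finite nonempty action sets $\mathcal A(i)$. An action $\alpha$ taken at $i$ starts a segment that lasts until the next visit to $\mathcal B$. The segment ends at $k$ with probability $p^\alpha(i,k)$. It has mean length $H_1(i,\alpha)\ge1$ and mean cost $H_f(i,\alpha)\in[0,H_1(i,\alpha)]$.

An MDP with state space $\mathcal S$ and costs $f\in[0,1]$ is the case $\mathcal B=\mathcal S$, $H_1=1$, $H_f=f$. If an ergodic MDP offers choices only on a subset $\mathcal B$, the aggregated data are given by Proposition 1 of Cao et al. (2002).

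A *flow* is a nonnegative vector $x$ such that

$$\sum_\alpha x(k,\alpha)=\sum_{i,\alpha}x(i,\alpha)p^\alpha(i,k)\quad(k\in\mathcal B),\qquad \sum_{i,\alpha}x(i,\alpha)H_1(i,\alpha)=1. \tag{1}$$

Its cost is $\eta(x)=\sum x(i,\alpha)H_f(i,\alpha)$. Let $\eta^*$ be the least cost of a flow. If some policy is irreducible, $\eta^*$ is the optimal average cost from every initial state (Puterman, 1994).

A policy $\mathcal L$ takes $\alpha$ at $i$ with probability $\mathcal L(i,\alpha)$. We write $P$ for its transition matrix on $\mathcal B$. An omitted action argument, as in $H_f(i)$, denotes the average under $\mathcal L(i,\cdot)$.

A policy with one recurrent class has a unique flow of the form $x(i,\alpha)=\pi(i)\mathcal L(i,\alpha)$. Here $\pi(i)$ is the number of visits to $i$ per unit time, so $\sum_i\pi(i)\le1$. The average cost of the policy is $\eta=\eta(x)$, and the policy is *$\varepsilon$-optimal* if $\eta\le\eta^*+\varepsilon$. Passage times are always measured in original time units.

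Fix an irreducible $\mathcal L$, a state $i$ and an action $\alpha\in\mathcal A(i)$. We use two policies that agree with $\mathcal L$ outside $i$. The policy $\mathcal L^\alpha$ always takes $\alpha$ at $i$. For $s>0$, the policy $\mathcal L_s$ takes $\alpha$ at $i$ with probability $s/(1+s)$ and otherwise follows $\mathcal L$. Let $P_{-i}$ be $P$ without row and column $i$, and put $G=(I-P_{-i})^{-1}\ge0$.

**Proposition 1.** *The policy $\mathcal L^\alpha$ has one recurrent class, which contains $i$. Denote its flow, visit rates and cost by $x^\alpha$, $\pi^\alpha$ and $\eta^\alpha$. Then*

$$\pi^\alpha(j)=\pi^\alpha(i)\sum_{k\ne i}p^\alpha(i,k)G(k,j),\qquad j\ne i. \tag{2}$$

*The policy $\mathcal L_s$ is irreducible, and its flow is $(1-\lambda)x+\lambda x^\alpha$, where*

$$\frac{\lambda}{1-\lambda}=\frac{s\,\pi(i)}{\pi^\alpha(i)}. \tag{3}$$

**Proof.** Every state leads to $i$, whatever is done at $i$. This gives the first claim, and (2) is the solution of the balance equations at the states $j\ne i$. Every transition possible under $\mathcal L$ is possible under $\mathcal L_s$, so $\mathcal L_s$ is irreducible. The stated mixture is a flow, and by (3) its action proportions are those of $\mathcal L_s$. □

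Next we introduce potentials with a bonus. Let $\tau\ge0$, and let $\ell$ be any vector with $\sum_j\pi(j)\ell(j)=b$. Put $\delta=\eta-b\tau$. The Poisson equation

$$(I-P)g=H_f-\delta H_1-\tau\ell \tag{4}$$

has a solution, because $\pi$ annihilates the right-hand side. Define the *slack* of a pair by

$$\sigma(i,\alpha)=H_f(i,\alpha)-\delta H_1(i,\alpha)+\sum_kp^\alpha(i,k)g(k)-g(i).$$

The bonus affects the slack only through $g$ and $\delta$. For $\tau=0$, the condition $\sigma(i,\alpha)<0$ is the improvement test of Cao et al.

**Proposition 2.** *Every flow $x'$ satisfies*

$$\sum_{j,\beta}x'(j,\beta)\sigma(j,\beta)=\eta(x')-\delta. \tag{5}$$

*In particular, if no slack is negative, then $\eta\le\eta^*+b\tau$. Moreover, for every pair $(i,\alpha)$,*

$$\eta^\alpha-\eta+b\tau=\pi^\alpha(i)\sigma(i,\alpha)+\tau\sum_{j\ne i}\pi^\alpha(j)\ell(j). \tag{6}$$

**Proof.** By (1), the terms in $g$ cancel, which gives (5). If $\sigma\ge0$, an optimal flow gives $\eta^*\ge\delta$. For (6), take $x'=x^\alpha$. By (4), the mean slack of $\mathcal L$ at $j$ is $\tau\ell(j)$. □

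## 4. Policy iteration with a resistance bonus

For a flow $x$, define the transition rates and their quadratic form by

$$Q_x(j,k)=\sum_\beta x(j,\beta)p^\beta(j,k),\qquad \mathcal E_x(v)=\sum_{j,k}Q_x(j,k)\,(v(j)-v(k))^2 .$$

This is the energy of an electrical network with conductance $Q_x(j,k)+Q_x(k,j)$ between $j$ and $k$. Let $M(x)$ be the symmetric matrix of $\mathcal E_x$ on the vectors with $v(b)=0$. It has order $b-1$ and is linear in $x$.

Now let $x$ be the flow of an irreducible policy $\mathcal L$, and drop it from the notation. Then $M$ is positive definite. The effective resistance between $j$ and $k$ is

$$R(j,k)=\max_{v\text{ nonconstant}}\frac{(v(j)-v(k))^2}{\mathcal E(v)}=d_{jk}^{\mathrm T}M^{-1}d_{jk},$$

where $d_{jk}$ is the difference of the $j$th and $k$th unit vectors with its last entry removed. We use the bonus

$$\ell(i,\alpha)=H_1(i,\alpha)+\sum_kp^\alpha(i,k)R(i,k). \tag{7}$$

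Since $M(x')=\sum Q_{x'}(j,k)d_{jk}d_{jk}^{\mathrm T}$, every flow $x'$ satisfies

$$\sum_{j,\beta}x'(j,\beta)\ell(j,\beta)=1+\operatorname{tr}\big(M^{-1}M(x')\big). \tag{8}$$

Taking $x'=x$ gives $\sum_j\pi(j)\ell(j)=b$, as (4) requires. For $\tau>0$, we measure progress by

$$F_\tau(\mathcal L)=\eta/\tau-\ln\det M .$$

**Proposition 3.** *Every irreducible policy has $\det M\le(2/(b-1))^{b-1}$. If its mean passage times between states of $\mathcal B$ are at most $\theta$, then its network has a spanning tree whose conductances are all at least $4/(b^2\theta)$. Consequently, $\det M\ge(4/(b^2\theta))^{b-1}$.*

**Proof.** We have $M(j,j)\le2\pi(j)$ and $\sum_j\pi(j)\le1$. Hadamard's inequality and the inequality of the arithmetic and geometric means give the upper bound.

Split $\mathcal B$ into two nonempty parts and choose a state in each. Round trips between these states are completed at rate at least $1/(2\theta)$, and each crosses the cut at least twice. The conductance across the cut is therefore at least $1/\theta$. At most $b^2/4$ edges cross it, so one of them has conductance at least $4/(b^2\theta)$.

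Since every cut contains such an edge, these edges contain a spanning tree. By Kirchhoff's theorem, $\det M$ is the sum over spanning trees of the products of their conductances. □

A change at one state alters the visit rates of all states. The next proposition bounds this global effect by a local quantity.

**Proposition 4.** *Let $u=\pi^\alpha(i)\ell(i,\alpha)$. Then $u\ge1/2$, and all eigenvalues of $M^{-1}M(x^\alpha)$ lie in $[0,3u]$.*

**Proof.** Put $\Lambda=\operatorname{diag}(\pi)(I-P)$. Its row and column sums vanish, and $\mathcal E(v)=2v^{\mathrm T}\Lambda v$. Fix $k\ne i$, and define

$$v(i)=0,\qquad v(j)=G(k,j)/\pi(j)\quad(j\ne i).$$

The row vector $v^{\mathrm T}\Lambda$ has entry 1 at $k$ and entry 0 at each $j\notin\{i,k\}$. This has two consequences.

First, for $j\notin\{i,k\}$ we have $\pi(j)v(j)=\sum_lQ(l,j)v(l)$, while $\pi(j)=\sum_lQ(l,j)$. Thus $v(j)$ is an average of $v$ over the predecessors of $j$. By irreducibility, the maximum of $v$ is attained at $i$ or $k$. Since $v(i)=0<v(k)$, it is attained at $k$.

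Second, $\mathcal E(v)=2v(k)$, and so $R(i,k)\ge v(k)^2/\mathcal E(v)=v(k)/2$. Together these give

$$G(k,j)/\pi(j)\le2R(i,k),\qquad j,k\ne i .$$

Let $w=\pi^\alpha(i)\sum_kp^\alpha(i,k)R(i,k)$, so that $u=\pi^\alpha(i)H_1(i,\alpha)+w$. By (2),

$$\pi^\alpha(j)\le2w\,\pi(j),\qquad j\ne i. \tag{9}$$

Now let $y$ be any vector. By (9), the transitions out of states $j\ne i$ contribute at most $2w\,\mathcal E(y)$ to $\mathcal E_{x^\alpha}(y)$. Those out of $i$ contribute at most $w\,\mathcal E(y)$, because $(y(i)-y(k))^2\le R(i,k)\mathcal E(y)$. Hence $0\le\mathcal E_{x^\alpha}\le3u\,\mathcal E$, which is the claim about eigenvalues.

Finally, by (1) and (9),

$$1=\pi^\alpha(i)H_1(i,\alpha)+\sum_{j\ne i}\pi^\alpha(j)H_1(j)\le\pi^\alpha(i)H_1(i,\alpha)+2w\le2u.\qquad\square$$

**Proposition 5.** *Let $\tau>0$, and compute the slacks with the bonus (7). Suppose that $\sigma(i,\alpha)<0$ and*

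$$\tfrac1{24}\le s\,b\,\pi(i)\,\ell(i,\alpha)\le\tfrac1{12}. \tag{10}$$

*Then $F_\tau(\mathcal L_s)\le F_\tau(\mathcal L)-1/(48b)$.*

**Proof.** Let $\mu_1,\dots,\mu_{b-1}$ be the eigenvalues of $M^{-1}M(x^\alpha)$. By (8),

$$\sum_{j\ne i}\pi^\alpha(j)\ell(j)=1+\sum_r\mu_r-u .$$

Substituting in (6) and using $\sigma(i,\alpha)<0$, we get

$$(\eta^\alpha-\eta)/\tau\le\sum_r(\mu_r-1)-u. \tag{11}$$

Let $c$ be the middle term of (10). By (3), $\lambda/(1-\lambda)=c/(bu)$. Since $bu\ge1$, we have $\lambda\le c/(1+c)<1/2$. The number $z=b\lambda u=c(1-\lambda)$ therefore lies between $c/(1+c)$ and $c$, and so in $[1/25,1/12]$.

Both $\eta$ and $M$ are linear in the flow, so Proposition 1 gives

$$F_\tau(\mathcal L_s)-F_\tau(\mathcal L)=\lambda\,\frac{\eta^\alpha-\eta}{\tau}-\sum_r\ln\big(1+\lambda(\mu_r-1)\big).$$

By Proposition 4, $\mu_r\ge0$ and $|\mu_r-1|\le3u$. Apply (11) and the inequality $-\ln(1+t)\le-t+t^2$, valid for $t\ge-1/2$. The right-hand side is then at most

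$$-\lambda u+9b\lambda^2u^2=-(z-9z^2)/b .$$

On $[1/25,1/12]$, the concave function $z-9z^2$ is at least $1/48$. □

Together, Propositions 2 and 5 show that an irreducible policy is $b\tau$-optimal unless a change at one state lowers $F_\tau$ by $1/(48b)$. No transition probability enters this statement. The ring in Section 2 shows that nothing similar holds for $\eta$ itself.

**Algorithm 1** (policy iteration with a resistance bonus).

(i) Choose an irreducible policy $\mathcal L$, a number $\Gamma\ge\eta-\eta^*$, and $\varepsilon\in(0,\Gamma]$. The choice $\Gamma=1$ is always valid. Set $\tau:=\Gamma/b$.

(ii) Calculate $\pi$, $\eta$ and the bonus (7). Set $\delta:=\eta-b\tau$ and solve (4).

(iii) If some pair has $\sigma(i,\alpha)<0$, choose any such pair and any $s$ satisfying (10). Set $\mathcal L:=\mathcal L_s$ and go to (ii). We call this an *update*.

(iv) If $b\tau\le\varepsilon$, exit. Otherwise set $\tau:=\tau/2$ and go to (ii).

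**Theorem 1.** *Suppose that the initial policy is irreducible, with mean passage times between states of $\mathcal B$ at most $\theta$. Let $h=\lceil\log_2(\Gamma/\varepsilon)\rceil$. Whatever choices are made in step (iii), Algorithm 1 exits with an $\varepsilon$-optimal policy after at most*

$$48\,b^2\big(\ln(b\theta)+h+1\big)$$

*updates.*

**Proof.** All iterates are irreducible by Proposition 1. Consider

$$\Phi=(\eta-\eta^*)/\tau-\ln\det M .$$

Its first term is at most $b$ initially and is never negative. By Proposition 3, its second term can fall below its initial value by at most

$$(b-1)\ln\frac{b^2\theta}{2(b-1)}\le b\ln(b\theta).$$

Whenever step (iv) is reached, $\eta-\eta^*\le b\tau$ by Proposition 2. Halving $\tau$ therefore raises $\Phi$ by at most $b$, and this happens at most $h$ times. Each update lowers $\Phi$ by at least $1/(48b)$. The number $U$ of updates thus satisfies

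$$U/(48b)\le b+b\ln(b\theta)+bh .$$

At the exit, $\eta-\eta^*\le b\tau\le\varepsilon$. □

Step (ii) takes $O(b^3)$ operations. The action sets are used only in step (iii), which is the ordinary minimization of $H_f-\delta H_1+Pg$ at each state. They may therefore be very large, provided that this minimization can be carried out. The next section uses this fact.

## 5. The general case

Consider an ergodic MDP with $n$ states, all of which may be controllable. Let $\mathcal S_1,\dots,\mathcal S_N$, $N\ge2$, be any partition into nonempty blocks. A *sweep* visits each block once. The simplest scheme takes $\mathcal B=\mathcal S$ and replaces $\eta$ by $F_\tau$ in the cyclic algorithm of Cao et al.

**Algorithm 2** (cyclic block minimization).

(i) Choose a stationary policy and set $\tau:=1/n$.

(ii) Visit the blocks cyclically. At each visit, minimize $F_\tau$ over the action distributions in the block, with the others fixed. Adopt the result if it lowers $F_\tau$ by at least $1/(48n)$.

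(iii) After $N$ consecutive visits without a change at the current $\tau$, exit if $n\tau\le\varepsilon$. Otherwise halve $\tau$ and continue.

The flows that follow the current policy outside a block form a polytope, and $F_\tau$ is convex in the flow. Each visit is therefore a convex program.

A second scheme needs only ordinary MDPs on the blocks. Call a state an *entrance* if some action leads to it from another block in one step. Let $\mathcal B$ be the set of entrances. Every block contains one, so $b\ge2$.

Define an action at $i\in\mathcal B\cap\mathcal S_l$ to be a deterministic policy on $\{i\}\cup(\mathcal S_l\setminus\mathcal B)$, followed until the next visit to $\mathcal B$. The process stays in $\mathcal S_l$ until that visit, which occurs in finite mean time by ergodicity. We thus obtain an aggregated model, whose policies are the two-level policies.

In this model the least slack at $i$ is

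$$\min_a\Big\{f(i,a)-\delta+\sum_kp^a(i,k)W(k)\Big\}-g(i), \tag{12}$$

where $a$ and $p^a$ refer to the original MDP. Here $W=g$ on $\mathcal B$. On $\mathcal S_l\setminus\mathcal B$, $W$ is the optimal total cost until $\mathcal B$ is reached, with running cost $f-\delta$ and terminal cost $g$. Every policy reaches $\mathcal B$, so this total cost problem has a deterministic stationary solution.

The *two-level scheme* runs Algorithm 1 on this model with $\Gamma=1$, starting from a deterministic stationary policy. It carries out step (iii) by visiting the blocks cyclically. Each visit solves one total cost problem, evaluates (12), and makes one update if a negative slack is found. Step (iv) is taken after $N$ consecutive visits without an update.

**Theorem 2.** *Let the MDP be ergodic with costs in $[0,1]$, and let $\varepsilon\in(0,1]$. Suppose that the initial policy has mean passage times at most $\theta$. For every partition, the following hold.*

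(i) *Algorithm 2 finds an $\varepsilon$-optimal stationary policy in $O(n^2\log(n\theta/\varepsilon))$ sweeps.*

(ii) *If there are $b$ entrances, the two-level scheme yields an $\varepsilon$-optimal stationary policy in $O(b^2\log(b\theta/\varepsilon))$ sweeps.*

**Proof.** (i) If some pair has negative slack, Proposition 5 shows that a visit to its block produces a change. After $N$ visits without a change, Proposition 2 therefore gives $\eta-\eta^*\le n\tau$. The proof of Theorem 1 now bounds the number $U$ of changes. Any $N$ consecutive visits include a change, a halving or the exit, so there are at most $U+h+1$ sweeps.

(ii) Theorem 1 bounds the updates, and the sweeps are counted as in (i). An optimal deterministic policy of the MDP is also a two-level policy. The final cost $\eta$ is therefore within $\varepsilon$ of the optimum of the MDP.

Let $y(k,a)$ be the long-run frequency of the original pair $(k,a)$ under the final two-level policy. Then $y$ is a flow of the original MDP with cost $\eta$. The stationary policy that chooses actions in proportion to $y$ is irreducible, so $y$ is its unique flow and $\eta$ is its average cost. □

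Thus the effort of coordinating the blocks is polynomial in the size of their interface. The interiors of the blocks affect the number of sweeps only through $\log\theta$.

## 6. Exact solution

Consider an ergodic MDP with $n\ge2$ states and $m$ state–action pairs. Let $\theta^*$ bound the mean time until the next visit to any given state, from any state and first action, under any stationary policy. Then $\pi(i)\ge1/\theta^*$ for all policies and states, and in particular $\theta^*\ge n$.

We combine Algorithm 1 with action elimination in the manner of Ye (2005, 2011). See Graur, Sidford, and Tu (2026) for recent exact algorithms and the use of randomization in them.

**Algorithm 3** (exact solution). Repeat the following stage on the actions not yet deleted.

(i) Choose a deterministic policy $\mathcal L$, and compute its slacks with $\tau=0$. If none is negative, exit. Otherwise let $-\Gamma$ be the least slack.

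(ii) Run Algorithm 1 from $\mathcal L$ with this $\Gamma$ and $\varepsilon=\Gamma/(2\theta^{*2})$.

(iii) Delete every pair whose final slack exceeds $\theta^*\varepsilon$.

**Theorem 3.**

(i) *For an ergodic MDP with a given bound $\theta^*$, Algorithm 3 finds an optimal deterministic policy in $O(mn^2\log\theta^*)$ updates. If each stage starts from a uniformly random deterministic policy, the expected number of updates is $O(n^3\log m\log\theta^*)$.*

(ii) *Every discounted MDP can be solved exactly within these bounds, with $\theta^*=n/(1-\gamma)$.*

(iii) *For rational data, both problems are solved in time polynomial in the length of the input, which includes $\gamma$. No bound $\theta^*$ need be supplied.*

**Proof.** (i) Let $\eta_0$ be the cost of the policy that starts a stage. With $\tau=0$, (5) gives $\eta_0-\eta^*\le\Gamma$. Applying (6) to the pair of least slack gives $\eta_0-\eta^*\ge\Gamma/\theta^*$.

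At the end of the stage all slacks are nonnegative, and $\eta^*-\varepsilon\le\delta\le\eta^*$. For an optimal deterministic policy, (5) shows that the mean slack is at most $\varepsilon$. Each of its pairs has frequency at least $1/\theta^*$, so none is deleted. In particular, $\eta^*$ does not change.

On the other hand, (5) shows that every surviving policy has cost at most

$$\delta+\theta^*\varepsilon\le\eta^*+\Gamma/(2\theta^*)<\eta_0 .$$

Hence each completed stage deletes a pair, and there are at most $m-n$ of them. By Theorem 1, each takes $O(n^2\log\theta^*)$ updates. The policy at the exit is optimal by Proposition 2.

Only policies strictly better than the starting policy survive a stage. A random start therefore leaves at most half of the deterministic policies in expectation. Initially there are at most $m^n$ of them, so the expected number of stages is $O(n\log m)$.

(ii) Scale the costs to $[0,1]$, and replace $p^a(i,k)$ by $\gamma p^a(i,k)+(1-\gamma)/n$. The new MDP is ergodic, and $\theta^*=n/(1-\gamma)$ is valid for it. The average cost of a policy is $(1-\gamma)/n$ times the sum of its original discounted costs over all initial states. A policy that minimizes this sum is optimal from every state.

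(iii) Let $p$ be the least positive transition probability of an ergodic MDP. For every nonempty proper subset $\mathcal U$ of the states, some state outside $\mathcal U$ enters it with positive probability under all of its actions. Otherwise some policy would be reducible. It follows that, under any policy, a given state is reached within $n-1$ steps with probability at least $p^{n-1}$. Thus $\theta^*=np^{-n}$ is valid, and $\log\theta^*$ is polynomial in the input length.

It remains to bound the lengths of the numbers. The range (10) always contains a power of two, and we choose one as $s$. The spanning tree in Proposition 3 gives $R\le n^3\theta^*$, so

$$1/\theta^*\le\pi(i)\ell(i,\alpha)\le1+n^3\theta^* .$$

Each update therefore adds $O(\log\theta^*)$ bits to a common denominator of $\mathcal L(i,\cdot)$. All other quantities come from linear systems determined by the data, $\mathcal L$ and $\tau$. □

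## 7. Single sample path-based results

Resistances are not directly observed on a sample path. We now replace them by the bonus $\ell(j)=1/\pi(j)$, at the price of one more factor of $b$ in the number of updates.

Consider an ergodic MDP whose choices are confined to a set $\mathcal B$ of $b\ge2$ states, with $m$ pairs in $\mathcal B$. Define $\theta^*$ as in Section 6, but only for visits to states of $\mathcal B$. For a policy $\mathcal L$ and a pair $(i,\alpha)$, put

$$\rho_j=\frac{\pi^\alpha(j)}{\pi(j)},\qquad V=\sum_{j\ne i}\rho_j,\qquad v=1+\frac Vb,\qquad D=\frac{\eta^\alpha-\eta}{\tau}+b-V .$$

These involve only long-run averages under $\mathcal L$ and $\mathcal L^\alpha$. By (6), $D$ has the sign of the slack for the new bonus. Hence $\mathcal L$ is $b\tau$-optimal if $D\ge0$ for all pairs.

The matrix $\Lambda=\operatorname{diag}(\pi)(I-P)$ has zero row and column sums, so all its cofactors are equal. Their common value is

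$$K=\det(I-P_{-i})\prod_{j\ne i}\pi(j)\qquad\text{for every }i. \tag{13}$$

We have $K\le1$, since $\ln\det(I-P_{-i})=-\sum_{r\ge1}\operatorname{tr}(P_{-i}^r)/r\le0$.

For a lower bound we use the Ostrowski–Taussky inequality (Horn & Johnson, 2013). It states that a real matrix with positive definite symmetric part has determinant at least that of its symmetric part. Since $\Lambda_{-b}$ has symmetric part $M/2$, Proposition 3 gives $K\ge(b^2\theta^*)^{-(b-1)}$. Define

$$\Psi=\Big(1-\frac1{2b}\Big)\frac{\eta-\eta^*}{\tau}-\ln K\ \ge0 .$$

**Proposition 6.** *Suppose that $D\le v/4$, and that $\lambda$ in (3) satisfies $1/16\le\lambda b^2v\le3/16$. Then replacing $\mathcal L$ by $\mathcal L_s$ lowers $\Psi$ by at least $1/(100b^2)$.*

**Proof.** A change at $i$ leaves $P_{-i}$ unchanged. By (13) and Proposition 1, it multiplies $K$ by $\prod_{j\ne i}(1+\lambda(\rho_j-1))$. Using $-\ln(1+t)\le-t+t^2$ again, the change in $\Psi$ is at most

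$$\lambda\Big[\Big(1-\frac1{2b}\Big)(D+V-b)-V+b-1\Big]+\lambda^2\sum_{j\ne i}(\rho_j-1)^2 .$$

The bracket equals $(1-\frac1{2b})D-v/2\le-v/4$. The sum is at most $V^2+b\le b^2v^2$. With $z=\lambda b^2v$, the change is therefore at most $(z^2-z/4)/b^2\le-3/(256b^2)$. □

This step has a geometric meaning. For fixed $\delta<\eta$, the vectors $g$ with $g(b)=0$ and $H_f-\delta H_1+Pg\ge g$ form a simplex of volume proportional to $(\eta-\delta)^{b-1}/K$. The potential for the new bonus is its centroid. The step is thus essentially that of Yamnitsky and Levin (1982), with the added feature that each new simplex again belongs to a policy.

**Proposition 7.** *Let $\phi$ be either the cost $f$ or the indicator of a state $j\in\mathcal B$ divided by $\pi(j)$. Let $\zeta\in(0,1]$ and $T\ge64\theta^*/\zeta^2$. Under any stationary policy and from any initial state, the average of $\phi$ over $T$ transitions is within $\zeta$ of its steady-state mean with probability at least $3/4$.*

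**Proof.** Let $\bar\phi_t$ be the value of $\phi$ at time $t$ minus its steady-state mean. For $\phi=f$, fix any $j\in\mathcal B$. Let $\psi(k,a)$ be the expected sum of $\bar\phi$ from the pair $(k,a)$ up to, but excluding, the next visit to $j$. Then $\psi$ solves the Poisson equation of the chain of state–action pairs, and $|\psi|\le\theta^*$ in both cases.

It follows that the conditional mean of $\sum_{r=t}^{T-1}\bar\phi_r$, given the path through time $t$, is at most $2\theta^*$ in absolute value. Since $\phi\ge0$ has steady-state mean at most 1, we also get $\sum_{t<T}E|\bar\phi_t|\le2T+2\theta^*\le4T$. Therefore

$$E\Big(\sum_{t<T}\bar\phi_t\Big)^2\le2\sum_{t<T}E\Big[\bar\phi_t\sum_{r=t}^{T-1}\bar\phi_r\Big]\le16\,\theta^*T .$$

Chebyshev's inequality completes the proof. □

The bound holds from every initial state. The median of $O(\log(1/\beta'))$ consecutive runs therefore has failure probability at most $\beta'$.

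**Algorithm 4** (single sample path-based policy iteration).

(i) Choose a stationary policy and set $\tau:=1/b$. Test the pairs $(i,\alpha)$ cyclically, as follows.

(ii) Run the system under $\mathcal L$ and under $\mathcal L^\alpha$. Estimate $\eta$ and $\eta^\alpha$ to within $\tau/100$. For one $j\in\mathcal B$ at a time, estimate $\pi(j)$ and $\pi^\alpha(j)$ to relative error $1/(100b)$. Form the resulting estimates $\hat D$, $\hat v$ and $\hat\rho_i$.

(iii) If $\hat D<\hat v/8$, set $\mathcal L:=\mathcal L_s$ with $s=\hat\rho_i/(8b^2\hat v)$.

(iv) After $m$ consecutive tests without an update at the current $\tau$, exit if $b\tau\le\varepsilon$. Otherwise halve $\tau$ and continue.

**Theorem 4.** *Let the MDP be ergodic with costs in $[0,1]$, let $\theta^*$ be known, and let $\varepsilon,\beta\in(0,1)$. With probability at least $1-\beta$, Algorithm 4 exits with an $\varepsilon$-optimal policy after $O(b^3\log(b\theta^*/\varepsilon))$ updates and $\tilde O(mb^6\theta^*/\varepsilon^2)$ transitions. Apart from the policy, it stores $\tilde O(1)$ numbers. Here $\tilde O$ hides factors polylogarithmic in $m\theta^*/(\varepsilon\beta)$.*

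**Proof.** Suppose first that all estimates are accurate. Each $\hat\rho_j$ then has relative error at most $0.03/b$, so

$$|\hat D-D|\le0.02+0.03V/b\le0.03v,\qquad|\hat v-v|\le0.015v .$$

Thus every pair with $D<0$ causes an update, and every update has $D\le v/4$. By (3), $\lambda/(1-\lambda)=(\hat\rho_i/\rho_i)/(8b^2\hat v)$, which gives $0.11\le\lambda b^2v\le0.13$. Proposition 6 therefore applies to each update.

Whenever step (iv) is reached, $D\ge0$ for all pairs and the policy is $b\tau$-optimal. Each of the $h=\lceil\log_2(1/\varepsilon)\rceil$ halvings thus raises $\Psi$ by at most $b$. Initially $\Psi\le b+b\ln(b^2\theta^*)$. The number of updates is therefore at most

$$U=100\,b^3\big(\ln(b^2\theta^*)+h+1\big).$$

There are at most $m(U+h+1)$ tests, and so at most $J=(2b+2)m(U+h+1)$ estimates. Give each estimate conditional failure probability $\beta/J$. With probability at least $1-\beta$, none of the first $J$ fails, and the argument above applies.

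Since $\tau\ge\varepsilon/(2b)$, Proposition 7 shows that each estimate takes $O(\theta^*b^2\varepsilon^{-2}\log(J/\beta))$ transitions. The sum $V$ is accumulated term by term, so only the medians need more than a constant number of registers. □

The algorithm needs neither the transition probabilities nor their ratios, and it does not identify states outside $\mathcal B$. Its dependence on $b$ and $m$ is poor. Methods that store a value for every pair can use far fewer transitions; see, for example, Lee, Ryu, and Aggarwal (2026).

## 8. Conclusions

Policy iteration can be modified so that it changes one state at a time, in any order, and still needs a number of updates that is quadratic in the number of decision states and logarithmic in the horizon and the accuracy. The bound does not depend on the number of actions, so whole block policies may be treated as actions. For ergodic problems, this gives a form of time aggregation with a polynomial bound on the number of sweeps for every partition.

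Three questions remain. We do not know whether a comparable local rule can keep its iterates deterministic, or can lower the average cost at every step. We do not know whether simultaneous updates can reduce the factor $b^2$. Finally, it would be useful to replace $\theta^*$ in Theorem 4 by the diameter of the MDP.
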